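\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{\LARGE\bf Linear and Square-Root Laws for Stealthy Range Sensing\\ from Within the Targets' Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much $m$ range sensors in the convex hull of arbitrarily many targets in $\R^d$ can learn about the targets for a given amount of information leaked to them. Noise is Gaussian and independent of range, and information is the smallest eigenvalue of the Fisher information matrix. If the $p$-mean of the sensors' leakages is at most $\varepsilon\le1$, the information about the worst-localized target is $O_d(\min\{m\varepsilon^a,m^{1/a}\varepsilon\})$, where $a=1$ for $d=2$, $a=p/(p+1)$ for $d=3$, and $a=1/2$ for $d\ge4$. For $m\ge8d^2$, explicit arrangements of sensors and targets attain this order. Thus a fixed total leakage buys bounded information in the plane, but can buy information of order $\sqrt m$, and no more, in space.
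\end{abstract}

\section{INTRODUCTION}

We consider two networks, \emph{sensors} and \emph{targets}, that measure ranges to one another. The sensors wish to localize every target while remaining hard to localize themselves. Our goal is the best possible exchange rate between information gained and information leaked when the sensors must stay among the targets.

The first side of this exchange, \emph{target localization}, is usually assessed through the Fisher Information Matrix (FIM). Optimal geometries are known for one target in 2D \cite{martinez,bishop} and 3D \cite{zhao}, and for sensors confined to a region \cite{sadeghi}. Several targets are treated in \cite{moreno,duggal}. None of these works limits what the targets learn.

The second side is \emph{stealthiness}. The FIM of an adversary has been degraded by steering a mobile agent \cite{khojasteh} and by placing jammers \cite{gezici}. In covert communication, the number of bits that can be sent undetected obeys a square-root law \cite{bash}. We borrow that name, although our law comes from convex geometry and not from hypothesis testing.

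The two sides were joined by Yoosefian Nooshabadi, Sipahi, and Lessard \cite{source}, whose work is the closest to ours. They consider two planar targets and use the determinant of the FIM. Since distant sensors are stealthy at no cost, they turn to sensors \emph{between} the targets. There, two sensors that each leak at most $\gamma^2$ obtain at best $\gamma^2$ \cite[Thm.~2]{source}, and their bounds for $m$ sensors are of order $m^2\gamma^2$. Gain is thus linear in leakage. They leave three or more targets open, and remark that the maximum leakage could be replaced by a sum or another norm.

In this paper, we determine how far this linear law extends. In the plane it holds for any number of targets, with sensors anywhere in the targets' smallest enclosing disc. For sensors in the targets' convex hull and the smallest-eigenvalue criterion, it holds in 3D when the maximum leakage is constrained, but fails for every finite $p$-mean, already with six targets. In dimension four and above it fails even for the maximum. In each case we find the optimal law up to a factor depending only on the dimension (Theorem~\ref{thm:main}). The upper bounds hold for every target set, while the matching examples use targets tailored to the parameters. We know of no earlier bounds of this kind for more than two targets or outside the plane.

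Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:plane} treats the plane. Section~\ref{sec:general} gives matching lower and upper bounds in every dimension, and Section~\ref{sec:conclusion} lists open questions.

\section{PROBLEM SETUP}\label{sec:setup}

Let $t_1,\dots,t_n\in\R^d$ be distinct targets, with $n,d\ge2$. The sensors $s_1,\dots,s_m$ may coincide with one another, but not with a target. Every range measurement carries independent Gaussian noise of unit variance. With $u_{ik}=(s_i-t_k)/|s_i-t_k|$, the FIMs for $t_k$ and for $s_i$ are \cite{martinez,zhao}
\[
F_k=\sum_{i=1}^m u_{ik}u_{ik}^\top,\qquad G_i=\sum_{k=1}^n u_{ik}u_{ik}^\top.
\]
The \emph{information} about $t_k$ and the \emph{leakage} of $s_i$ are
\[
f_k=\lambda_{\min}(F_k),\qquad g_i=\lambda_{\min}(G_i).
\]
This is the E-optimality criterion. It determines the Cram\'er--Rao bound on the mean squared error up to a factor $d$, since $1/f_k\le\operatorname{tr}F_k^{-1}\le d/f_k$. The criteria of \cite{source} are $\mathcal I_k=\det F_k$ and $\mathcal J_i=\det G_i$. In the plane the two choices determine each other:
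\begin{equation}\label{eq:det}
\mathcal I_k=f_k(m-f_k),\qquad \mathcal J_i=g_i(n-g_i).
\end{equation}
For $1\le p<\infty$ let $\mathcal L_p=(\frac1m\sum_i g_i^p)^{1/p}$, and let $\mathcal L_\infty=\max_i g_i$. Note that $\mathcal L_1\le\mathcal L_p\le\mathcal L_\infty$.

\begin{problem}[\textit{best exchange rate}]
Given $d$, $p$, $m$ and a leakage level $\varepsilon>0$, find the supremum $\Phi_{d,p}(m,\varepsilon)$ in
\begin{align}
\underset{n,\,t,\,s}{\text{maximize}}\quad&\min_{1\le k\le n}f_k\label{eq:problem}\\
\text{subject to:}\quad&\mathcal L_p\le\varepsilon\notag\\
&s_1,\dots,s_m\in\conv\{t_1,\dots,t_n\}.\notag
\end{align}
\end{problem}

In other words, $\Phi_{d,p}$ is the smallest upper bound that is valid for all target sets.

\begin{remark}
For $d\ge3$, no trade-off survives if the hull is replaced by a neighborhood of it or by the smallest enclosing ball. Indeed, for two targets every $G_i$ is singular, so $g_i=0$. Yet repeating $d$ generic sensor positions makes $f_1$ and $f_2$ grow linearly in $m$.
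\end{remark}

\section{SENSORS AND TARGETS IN THE PLANE}\label{sec:plane}

In the plane we can allow more than the hull. Let $D$ be the smallest closed disc containing the targets. For $n=2$, the stealthy part of $D$ is the region between the targets studied in \cite{source}. We write $y_+=\max\{y,0\}$.

\begin{theorem}\label{thm:plane}
If $d=2$ and all sensors lie in $D$, then
\[
\min_k f_k\le\frac12\sum_{i=1}^m\bigl(1-(1-g_i)_+^2\bigr)\le\sum_{i=1}^m g_i.
\]
\end{theorem}

\begin{proof}
The second inequality holds term by term. For the first, identify $D$ with the unit disc in $\mathbb C$. For unit vectors $u_j$ and weights $w_j\ge0$ we use the familiar double-angle formula (cf.\ \cite{bishop})
\begin{equation}\label{eq:double}
2\lambda_{\min}\Bigl(\sum_j w_ju_ju_j^\top\Bigr)=\sum_jw_j-\Bigl|\sum_jw_j\bar u_j^2\Bigr|.
\end{equation}
The center of a smallest enclosing disc lies in the convex hull of the points on its boundary. Hence there are weights $\pi_k\ge0$, supported on targets with $|t_k|=1$, such that $\sum\pi_k=1$ and $\sum\pi_kt_k=0$. Sums over $k$ below run over this support. Since $\pi_k=|\sum_{l\ne k}\pi_lt_l|\le1-\pi_k$, we have $\pi_k\le\frac12$.

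Fix a sensor $s$ with leakage $g$, and put
\[
U_k(s)=\frac{\bar t_k-\bar s}{t_k-s},\quad A=\sum_k\pi_kU_k(s),\quad\kappa=1-|s|^2.
\]
Applying \eqref{eq:double} with the weights $2\pi_k\le1$ gives $g\ge1-|A|$. We claim that
\begin{equation}\label{eq:cert}
\operatorname{Re}\sum_k\pi_kt_k^2U_k(s)\ge|A|^2.
\end{equation}
The identity $t_k^2U_k(s)=\kappa/(1-s\bar t_k)-\bar st_k$ shows that $\sum\pi_kt_k^2U_k(s)=\kappa\varphi(s)$ and $A=\kappa\psi(s)$, where
\[
\varphi(s)=\sum_k\frac{\pi_k}{1-s\bar t_k},\qquad
\psi(s)=\sum_k\frac{\pi_k\bar t_k^2}{1-s\bar t_k}.
\]
If $|s|=1$, both sides of \eqref{eq:cert} vanish. On the open disc, $\operatorname{Re}\varphi>\frac12$ and $\varphi=1+s^2\psi$. So $b=1-1/\varphi=s^2\psi/\varphi$ is analytic, has modulus less than $1$, and vanishes to second order at $0$. The Schwarz lemma gives $|b|\le|s|^2$, and therefore $|\psi|\le|\varphi|$. It follows that
\[
\kappa\operatorname{Re}\varphi=\kappa|\varphi|^2(1-\operatorname{Re}b)\ge\kappa^2|\varphi|^2\ge|A|^2,
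\]
which is \eqref{eq:cert}.

Now sum \eqref{eq:cert} over the sensors and use $|A|\ge(1-g)_+$. As the $\pi_k$ sum to one, some $k$ satisfies $|\sum_iU_k(s_i)|\ge\sum_i(1-g_i)_+^2$. By \eqref{eq:double}, this is the stated bound on $f_k$.
\end{proof}

For the determinant criterion of \cite{source}, this also identifies the dependence on the number of targets.

\begin{corollary}\label{cor:plane}
Let $0<\gamma^2\le n-1$ and $\xi=\gamma^2/(n-1)$. Let $\eta^2$ be the supremum of $\min_k\mathcal I_k$ over all sets of $n$ planar targets and all placements of $m$ sensors in $D$ with $\max_i\mathcal J_i\le\gamma^2$. If $4$ divides $m$, then
\[
\tfrac{m^2}{4}\bigl(1-(1-\xi)^2\bigr)\le\eta^2\le\tfrac{m^2}{4}\bigl(1-(1-\xi)^4\bigr),
\]
with equality on the left for $n=2$. The upper bound holds for every $m$.
\end{corollary}

\begin{proof}
Since $g_i\le n/2$ and $g_i(n-g_i)\le n-1$, we have $g_i\le1$, and then $g_i\le\xi$. Theorem~\ref{thm:plane} and \eqref{eq:det} give the upper bound. For $n=2$ we have $(1-g_i)^2=1-\mathcal J_i\ge1-\xi$, so they bound $\eta^2$ by the left-hand expression.

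For the lower bound we use the degenerate configuration of \cite{source}. Take two targets and an acute angle $\theta$ with $\sin^2\theta<\xi$. Next to each target, put $m/4$ sensors at each of the headings $\pm\theta$ from the segment joining the targets. As the sensors approach the targets, $\mathcal J_i\to\sin^2\theta$, and $\mathcal I_k\to\frac{m^2}4(1-\cos^4\theta)$ by \eqref{eq:double}. Next add $n-2$ targets on the segment and let them approach one endpoint. This leaves $D$ unchanged. In the limit it preserves $\min_k\mathcal I_k$ and multiplies each $\mathcal J_i$ by $n-1$. Finally let $\sin^2\theta\to\xi$.
\end{proof}

The two bounds differ by a factor of at most two. When $4$ divides $m$, they also show that $\gamma^2=n-1$ is exactly the level at which $\eta^2$ reaches the unconstrained optimum $m^2/4$.

\section{ARBITRARILY MANY DIMENSIONS}\label{sec:general}

We return to \eqref{eq:problem}, so from now on all sensors lie in the convex hull of the targets. Define
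\begin{equation}\label{eq:psi}
\Psi=\min\{m\varepsilon^a,\,m^{1/a}\varepsilon\},\quad
a=\begin{cases}1&d=2\\ \frac p{p+1}&d=3\\ \frac12&d\ge4.\end{cases}
\end{equation}
For $p=\infty$ we read $1/p=0$ and $p/(p+1)=1$. When $d=3$ we will use $1/a=1+1/p$ and $1-a/p=a$. We show that $\Phi_{d,p}$ has order $\Psi$.

\subsection{Analytic lower bounds}\label{sec:lower}

Throughout this subsection, $0<\varepsilon\le1$ and $m\ge8d^2$. Our configurations for $d\ge3$ split the sensors into two groups. \emph{Base} sensors localize the targets within a subspace and leak almost nothing. \emph{Fiber} sensors supply the remaining directions and use up the leakage budget.

\begin{lemma}\label{lem:lift}
Let $1\le r<d$, let $V\subset\R^{d-r}$ have $N$ points, and let $e$ be a unit vector with
\[
\sum_{v'\in V\setminus\{v\}}\frac{\ip{v'-v}{e}^2}{|v'-v|^2}\le\beta\quad\text{for all }v\in V.
\]
Suppose some base sensors in $\conv V\setminus V$ have information at least $\alpha>0$ about every $v\in V$. Then for every integer $\ell\ge1$ and every $\delta>0$ there are $(r+1)N$ targets in $\R^d$ whose hull contains the base sensors and $\ell N\binom{r+1}2$ fiber sensors, such that:
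\begin{enumerate}
\item each base sensor leaks at most $\delta$,
\item each fiber sensor leaks at most $(r+1)\beta$, and
\item $\min_kf_k\ge\frac12\min\{\alpha,\ell/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W\subset\R^r$ be the vertex set of a regular simplex with $0\in W$, and let $\tau>0$ be small. The targets are $(v,\tau w)$ for $v\in V$ and $w\in W$. A base sensor $s$ is placed at $(s,0)$. We put $\ell$ fiber sensors at the midpoint of every edge of every simplex $\{v\}\times\tau W$.

As $\tau\to0$, the directions from a base sensor to the targets converge to vectors in $\R^{d-r}\times\{0\}$, so its leakage tends to zero. For a fiber sensor, evaluate the quadratic form of $G_i$ at $(e,0)$. Its own simplex contributes nothing, and the others contribute at most $(r+1)\beta$ in total.

Finally fix a target. The base sensors' contribution to its FIM converges to a matrix $\succeq\alpha I_{d-r}\oplus0$. The $r$ unit edge vectors at this target have Gram matrix $\frac12(I+\mathbf1\mathbf1^\top)$, so the fiber sensors on these edges contribute at least $0\oplus\frac\ell2I_r$. All three claims follow for small $\tau$.
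\end{proof}

If a configuration below uses fewer than $m$ sensors, we add copies of a base sensor. The leakage constraint always holds strictly, so coincident sensors can be separated by a small perturbation if desired.

\paragraph{Triangle configuration ($d=2$)}
For $0<h\le1$ let $V=\{(\pm1,0),(0,h)\}$. Put $j$ base sensors at each of $(\frac12,0)$ and $(\pm\frac12,\frac h2)$. Every vertex sees $j$ sensors along each of its two sides, and its interior angle $\theta$ satisfies $\sin^2\theta\ge h^2/2$. The information about it is thus at least
\[
j(1-|\cos\theta|)\ge\tfrac j2\sin^2\theta\ge jh^2/4.
\]
Every line from a sensor to a vertex has slope at most $2h$ in absolute value, so $g_i\le12h^2$. Taking $j=\lfloor m/3\rfloor$ and $h^2=\varepsilon/16$ gives
\begin{equation}\label{eq:lb2}
\Phi_{2,p}\ge\lfloor m/3\rfloor\,\varepsilon/64.
\end{equation}

\paragraph{Prism configuration ($d=3$)}
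Apply Lemma~\ref{lem:lift} to the triangle with $r=1$, $e=(0,1)$, $\alpha=jh^2/4$, $\beta=2h^2$ and $\delta=\varepsilon/4$. The six targets form a thin triangular prism, with $3\ell$ fiber sensors on its short edges. Choose
\[
j=\Bigl\lfloor\frac m6\Bigr\rfloor,\quad
\ell=\max\Bigl\{1,\Bigl\lfloor\frac{m\varepsilon^a}6\Bigr\rfloor\Bigr\},\quad
h^2=\frac\varepsilon8\Bigl(\frac m{12\ell}\Bigr)^{1/p}.
\]
Then $3j+3\ell\le m$ and
\[
m\varepsilon^a/12\le\ell\le\max\{1,m\varepsilon^a\}.
\]
The left inequality gives $h^2\le\varepsilon^a/8\le1$ and $\ell\ge\Psi/12$. The right one gives
\[
mh^2\ge\frac{m\varepsilon}{96}\min\{m,\varepsilon^{-a}\}^{1/p}=\frac\Psi{96}.
\]
By Minkowski's inequality, $\mathcal L_p\le\delta+4h^2(3\ell/m)^{1/p}\le\frac34\varepsilon$. Since $j\ge m/12$, we conclude that
\begin{equation}\label{eq:lb3}
\Phi_{3,p}\ge\min\{jh^2/8,\ \ell/4\}\ge\Psi/96^2.
\end{equation}

\paragraph{Crown configuration ($d\ge4$)}
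The prism exposes a few sensors more than the rest, which gives no advantage when $p=\infty$. We now use a base that is almost flat, although its hull contains steep directions at every vertex. Let $N\ge8$ be even, $0<h\le1$, $\theta=2\pi/N$ and $\zeta=1-\cos\theta$. Let $V$ consist of the points
\[
v_i=\bigl(\cos i\theta,\ \sin i\theta,\ (-1)^ih\zeta/2\bigr),\qquad i\in\mathbb Z/N\mathbb Z.
\]
Heights differ by at most $h\zeta\le2\pi^2h/N^2$. Vertices $i\le N/2$ steps apart are at distance at least $2\sin(\pi i/N)\ge4i/N$. With $e=(0,0,1)$, the sum in Lemma~\ref{lem:lift} is therefore at most
\[
2h^2\zeta^2\sum_{i\ge1}\frac{N^2}{16i^2}\le\frac{\pi^6h^2}{12N^2}\le\frac{81h^2}{N^2}=:\beta.
\]

For each $i$, put $j$ base sensors at $\frac12(v_{i-1}+v_{i+1})$. Put $j$ more at $(0,0,(-1)^ih\zeta/2)$, the centroid of the vertices with the same parity as $i$. The vertex $v_0$ then sees at least $j$ sensors in each of the directions
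\[
(-1,0,0),\quad(-\sin\theta,\pm\cos\theta,0),\quad(-1,0,-h).
\]
Since $\cos^2\theta\ge\frac12$ and $h^2x_3^2\le2x_1^2+2(x_1+hx_3)^2$, its FIM $F$ satisfies
\[
x^\top Fx\ge j\bigl(x_1^2+x_2^2+\tfrac12(x_1+hx_3)^2\bigr)\ge\tfrac14jh^2|x|^2.
\]
By symmetry the same holds at every vertex, so we may take $\alpha=jh^2/4$.

Let $N$ be the largest even integer not exceeding $\min\{8/\sqrt\varepsilon,\,m/d^2\}$. It is at least $8$, and at least half of this minimum. Apply Lemma~\ref{lem:lift} with $r=d-3$, $\delta=\varepsilon/2$ and
\[
h=\frac{N\sqrt\varepsilon}{9\sqrt d}\le1,\qquad j=\ell=\Bigl\lfloor\frac m{Nd^2}\Bigr\rfloor\ge\frac m{2Nd^2}.
\]
This uses $jN\bigl(2+\binom{d-2}2\bigr)\le m$ sensors. Each fiber sensor leaks at most $(d-2)\beta<\varepsilon$, so $\mathcal L_\infty<\varepsilon$. Hence, for every $p$,
\begin{equation}\label{eq:lb4}
\Phi_{d,p}\ge\frac{jh^2}8\ge\frac{mN\varepsilon}{1296\,d^3}\ge\frac\Psi{2592\,d^5}.
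\end{equation}

\subsection{Analytic upper bounds}\label{sec:upper}

Both of our bounds select a target $t$ and a sensor near it. We then show that the direction in which this sensor is hidden is also a direction in which $t$ is poorly localized. Write each sensor as a convex combination $s_i=\sum_kw_{ik}t_k$ and, given $t$, put
\[
\rho_i=|s_i-t|,\quad u_i=\frac{s_i-t}{\rho_i},\quad M_i=\sum_kw_{ik}|t_k-t|.
\]

\begin{lemma}\label{lem:transfer}
Fix a sensor $s_j$ and $x\in\R^d$, and let $E=(x^\top G_jx)^{1/2}$. Then
\begin{align}
|\ip{t_k-t}{x}|&\le E\,(|t_k-t|+2\rho_j)&&\text{for all }k,\label{eq:tr1}\\
|\ip{u_i}{x}|&\le E\,(M_i/\rho_i+2)&&\text{if }\rho_i\ge\rho_j.\label{eq:tr2}
\end{align}
\end{lemma}

\begin{proof}
Each term of $x^\top G_jx$ is at most $E^2$. Hence $|\ip{t-s_j}{x}|\le E\rho_j$ and $|\ip{t_k-s_j}{x}|\le E(|t_k-t|+\rho_j)$, which together give \eqref{eq:tr1}. Averaging \eqref{eq:tr1} with the weights $w_{ik}$ and dividing by $\rho_i$ gives \eqref{eq:tr2}.
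\end{proof}

The difficulty is that $M_i/\rho_i$ can be large, as it is in the crown.

\paragraph{Diameter approach}
In 3D, a large ratio at an endpoint of a diameter forces nearby sensors to hide in almost the same direction.

\begin{theorem}\label{thm:three}
Let $d=3$, and let $t_1,t_2$ be a pair of targets at maximum distance. For all sensors in the convex hull,
\[
f_1\le169\,m\max_ig_i,\qquad
\mathcal I_1\le51^3\binom{m-1}2\sum_{i=1}^m\mathcal J_i.
\]
\end{theorem}

\begin{proof}
Take $t=t_1=0$ and $e=t_2/|t_2|$. Every target satisfies $|t_k|\le|t_2|$ and $|t_k-t_2|\le|t_2|$, so $\ip{t_k}{e}\ge0$. Call $t_k\ne0$ \emph{lateral} if $\ip{t_k}{e}\le|t_k|/2$. Let $L$ be the largest norm of a lateral target, or $0$ if there is none. Call $s_i$ \emph{far} if $\rho_i\ge L$ and \emph{near} otherwise.

Every target satisfies $|t_k|\le L+2\ip{t_k}{e}$. Averaging gives
\begin{equation}\label{eq:far}
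M_i\le L+2\ip{s_i}{e}\le3\rho_i\qquad\text{for far }s_i.
\end{equation}
If $L>0$, let $c$ be a lateral target of norm $L$, and let $Q$ be the orthogonal projection onto the plane spanned by $e$ and $e'=c/L$. For a near sensor $s_i$ and any $x$, \eqref{eq:tr1} bounds both $\ip{e}{x}^2$ and $\ip{e'}{x}^2$ by $9x^\top G_ix$. Their sum is at least $\frac12|Qx|^2$, because $0\le\ip{e}{e'}\le\frac12$. Therefore
\begin{equation}\label{eq:near}
Q\preceq36\,G_i\qquad\text{for near }s_i.
\end{equation}

Let $s_1$ be a sensor closest to $t$, and let $x_i$ be a unit eigenvector of $G_i$ for $g_i$. If $s_i$ is far, \eqref{eq:tr2} and \eqref{eq:far} give
\begin{equation}\label{eq:a}
|\ip{u_i}{x_1}|\le5\sqrt{g_1}.
\end{equation}
If $s_i$ is near, then so is $s_1$. Let $\nu$ be a unit normal to the range of $Q$. Since $d=3$, every unit vector $x$ has $\sin\angle(x,\nu)=|Qx|$. Unit vectors also satisfy $|\ip{u}{x}|\le|\ip{u}{y}|+\sin\angle(x,y)$. Passing from $x_1$ to $\nu$ to $x_i$ and using \eqref{eq:near}, we get
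\begin{equation}\label{eq:b}
\begin{aligned}
|\ip{u_i}{x_1}|&\le|Qx_1|+|Qx_i|+|\ip{u_i}{x_i}|\\
&\le6\sqrt{g_1}+7\sqrt{g_i}.
\end{aligned}
\end{equation}
Since $f_1\le\sum_i\ip{u_i}{x_1}^2$, the first claim follows.

For the second, the Cauchy--Binet formula expresses $\mathcal I_1$ as the sum of $\det H$ over all triples of sensors, where $H$ is the FIM for $t$ from that triple alone. It suffices to prove $\det H\le51^3\mathcal J$, where $\mathcal J$ is the largest $\mathcal J_i$ in the triple. Relabel so that $s_1$ is its closest member.

If $s_1$ is far, so are the other two, and \eqref{eq:tr2} and \eqref{eq:far} give $u_iu_i^\top\preceq25G_1$ for both. Also $u_1u_1^\top\preceq G_1$. Thus $H\preceq51G_1$, which suffices.

Suppose $s_1$ is near. For any near $s_i$, the largest eigenvalue of $G_i$ is at least $1$, and the second is at least $1/36$ by \eqref{eq:near}. Hence $g_i\le36\mathcal J_i$. Only leakages of near sensors now occur in \eqref{eq:a} and \eqref{eq:b}, so $\lambda_{\min}(H)\le3\cdot169\cdot36\,\mathcal J$. As $\operatorname{tr}H=3$, we obtain $\det H\le\frac94\lambda_{\min}(H)\le51^3\mathcal J$.
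\end{proof}

\paragraph{Covering approach}
In general we select $t$ by comparing the distribution of the sensors with the curvature of the hull. Let $y$ be uniform on the unit sphere, and let $\omega$ be the distribution of the almost surely unique target that maximizes $\ip{y}{t_k}$. Its atoms are the classical exterior angles of the hull \cite{schneider}. Let $B(t,\rho)$ denote a closed ball. The next lemma says that $M_i/\rho_i$ can be large only where there is little curvature.

\begin{lemma}\label{lem:curv}
Let $d\ge3$. For every target $t$ and sensor $s_i$,
\[
(M_i/\rho_i+2)\;\omega\bigl(B(t,2\rho_i)\bigr)\le12\sqrt d.
\]
\end{lemma}

\begin{proof}
Put $M=\sum_kw_{ik}|t_k-s_i|>0$, $w_k'=w_{ik}|t_k-s_i|/M$ and $\tau=6\rho_i/M$. Suppose the maximizing target lies in $B(t,2\rho_i)$. It is then within $3\rho_i$ of $s_i$, so $\ip{y}{t_k-s_i}\le3\rho_i$ for all $k$. These numbers have mean zero under the weights $w_{ik}$, so their mean absolute value is at most $6\rho_i$. Equivalently, $\sum_kw_k'|\ip{y}{u_{ik}}|\le\tau$. As the $w_k'$ sum to one,
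\begin{equation}\label{eq:tent}
\sum_kw_k'\bigl(2\tau-|\ip{y}{u_{ik}}|\bigr)_+\ge\tau.
\end{equation}
For $d\ge3$, a coordinate of $y$ has density at most
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}}.
\]
The left side of \eqref{eq:tent} thus has expectation at most $4\tau^2\sqrt{d/(2\pi)}$. By Markov's inequality,
\[
\omega\bigl(B(t,2\rho_i)\bigr)\le4\tau\sqrt{d/(2\pi)}\le10\sqrt d\,\rho_i/M.
\]
Since $M_i\le M+\rho_i$ and $\omega$ is a probability measure, the product in the lemma is at most $10\sqrt d+3\le12\sqrt d$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Let $d\ge3$. If the sensors lie in the convex hull and $\mathcal L_1\le\varepsilon$, then
\[
\min_kf_k\le\min\{2z,z^2\},\qquad z=34\,m\sqrt{d\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the measure that places mass $(1+g_i/\varepsilon)/m$ at each $s_i$. Its total mass is at most $2$. We first find a target $t$ with
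\begin{equation}\label{eq:maximal}
\mu\bigl(B(t,\rho)\bigr)\le2\,\omega\bigl(B(t,2\rho)\bigr)\qquad\text{for all }\rho>0.
\end{equation}
This is the Vitali argument behind the Hardy--Littlewood maximal inequality \cite[Ch.~2]{mattila}. Suppose every target is the center of a ball violating \eqref{eq:maximal}. Go through these $n$ balls in order of decreasing radius, keeping each one that is disjoint from those already kept. The doubles $2B$ of the kept balls $B$ cover all the targets. Therefore $2\ge\sum\mu(B)>2\sum\omega(2B)\ge2$, a contradiction.

Fix such a $t$, order the sensors so that $\rho_1\le\dots\le\rho_m$, and put $P_i=\omega(B(t,2\rho_i))$. The $P_i$ are nondecreasing, and \eqref{eq:maximal} gives
\[
P_i\ge\frac i{2m},\qquad P_i\ge\frac{g_1+\dots+g_i}{2m\varepsilon}.
\]
Let $1\le q\le m$. By the first inequality,
\begin{equation}\label{eq:sum}
\sum_{i=q}^m\frac1{P_i^2}\le\int_0^\infty\min\Bigl\{\frac1{P_q^2},\frac{4m^2}{v^2}\Bigr\}\,dv=\frac{4m}{P_q}.
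\end{equation}
By the second, some $j\le q$ has $g_j\le2m\varepsilon P_q/q$. Let $x$ be a unit eigenvector of $G_j$ for $g_j$. For $i\ge q$, Lemmas~\ref{lem:transfer} and~\ref{lem:curv} give $\ip{u_i}{x}^2\le144\,d\,g_j/P_i^2$. For $i<q$ we use $\ip{u_i}{x}^2\le1$. When we sum using \eqref{eq:sum}, the factor $P_q$ cancels:
\[
\min_kf_k\le q-1+\frac{1152\,d\,m^2\varepsilon}q\le q-1+\frac{z^2}q.
\]
Taking $q=1$ gives $z^2$. If $z\le m$, taking $q=\lceil z\rceil$ gives $2z$. If $z>m$, then $f_k\le m<2z$ for all $k$.
\end{proof}

\begin{remark}
Adding mass $1/n$ at every target to $\mu$ yields $P_i\ge\max\{\frac i{3m},\frac1{3n}\}$. The same proof with $q=1$ then gives $\min_kf_k\le2592\,d\,mn\,\mathcal L_\infty$. So for fixed $d$, reaching order $m\sqrt\varepsilon$ under $\mathcal L_\infty\le\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ targets. The crown uses $O(\varepsilon^{-1/2})$.
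\end{remark}

\subsection{Combining the bounds}

\begin{theorem}\label{thm:main}
For each $d\ge2$ there are constants $c_d,C_d>0$ such that, for all $1\le p\le\infty$, $0<\varepsilon\le1$ and $m\ge8d^2$,
\[
c_d\Psi\le\Phi_{d,p}(m,\varepsilon)\le C_d\Psi,
\]
with $\Psi$ as in \eqref{eq:psi}. The upper bound holds for every $m$.
\end{theorem}

\begin{proof}
The lower bounds are \eqref{eq:lb2}, \eqref{eq:lb3} and \eqref{eq:lb4}. Since $\mathcal L_1\le\mathcal L_p$, the upper bound follows from Theorem~\ref{thm:plane} for $d=2$ and from Theorem~\ref{thm:sqrt} for $d\ge4$.

For $d=3$ and $1\le q\le m$, set aside the $q-1$ sensors with the largest leakage. Each remaining sensor leaks at most $(m/q)^{1/p}\varepsilon$, and each sensor set aside adds at most $1$ to $f_1$. With $Z=m^{1/a}\varepsilon$, Theorem~\ref{thm:three} gives
\[
f_1\le q-1+169\,Zq^{-1/p}.
\]
The choices $q=1$ and $q=\lceil Z^a\rceil\le m$ give $169Z$ and $170Z^a$, respectively. Finally, $\Psi=\min\{Z^a,Z\}$.
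\end{proof}

Table~\ref{tab:laws} displays the result for large networks. Consider in particular a budget $\sum_ig_i\le\Lambda$ on the total leakage, so that $p=1$ and $\varepsilon=\Lambda/m$. In the plane, some target has information at most $\Lambda$, however many sensors are deployed. For $d\ge3$, $m\ge8d^2$ and $1/m\le\Lambda\le m$, the best possible value has order $\sqrt{m\Lambda}$.

\begin{table}[ht]
\centering
\caption{Order of $\Phi_{d,p}(m,\varepsilon)/m$ for $\varepsilon\le1$ and $m\ge\max\{8d^2,1/\varepsilon\}$.}
\label{tab:laws}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Constrained leakage & $d=2$ & $d=3$ & $d\ge4$\\
\hline
maximum & $\varepsilon$ & $\varepsilon$ & $\sqrt\varepsilon$\\
$p$-mean & $\varepsilon$ & $\varepsilon^{p/(p+1)}$ & $\sqrt\varepsilon$\\
average & $\varepsilon$ & $\sqrt\varepsilon$ & $\sqrt\varepsilon$\\
\hline
\end{tabular}
\end{table}

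The optimality criteria, which are equivalent in the plane, also separate in 3D. By Theorem~\ref{thm:three}, $\min_k\det(F_k/m)$ is at most a constant times the average of the $\mathcal J_i$. The determinant criterion of \cite{source} therefore stays linear in 3D even for the average leakage, and it misses the square-root law obeyed by the smallest eigenvalue.

\section{CONCLUSION AND FUTURE RESEARCH}\label{sec:conclusion}

For range sensors in the convex hull of their targets and the smallest-eigenvalue criterion, we found the order of the best information--leakage bound valid for all target sets. The linear law known for two planar targets persists for $d=2$, and for $d=3$ with $p=\infty$. It fails in all other cases.

Our constants for $d\ge3$ are not optimized. The extremal target sets are very thin and depend on the leakage level, so the optimum for a prescribed target set may be much smaller than $\Phi_{d,p}$. Bounds that account for the aspect ratio of the hull would therefore be useful. Other open questions are the determinant criterion for $d\ge4$, the factor of two in Corollary~\ref{cor:plane}, and noise that grows with range.

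\end{document}
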